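\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\title{Analytical Safety Filters for Norm-Constrained Integrator Chains\\ with Conservatism Independent of the Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a chain of $n$ integrators in $\R^m$ whose position, derivatives and input are bounded in a common norm, and ask how much of the maximal safe set a closed-form safety filter must give up. We show that the loss, measured as a slowing of time, need not grow with the order. An explicit linear backup system keeps every state of the maximal safe set safe once that state is slowed by a factor of $55$, or of $9$ if the limits are log-convex. These factors hold for every order, dimension and norm, and no position is lost. For log-convex limits we also construct a control barrier function filter with internal states which, for a single input, is a quadratic program with $n(n+1)$ analytical barrier constraints. It stays feasible, and it leaves unchanged every safe trajectory that has been scaled by $1-5\epsilon$ and slowed by $1+12/\epsilon$. By comparison, the square-root filter of Fisher and Annaswamy, under their tuning, needs a slow-down exponential in $n$. The backup extends to asymmetric and state-dependent limits, with a factor that depends on their eccentricity.
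\end{abstract}

\section{Introduction}

A safety filter modifies a nominal input so that a plant respects its constraints, and control barrier functions (CBFs) \cite{ames} are the usual way to build one. Under input saturation there is a largest set of states from which the constraints can be respected forever. A filter is conservative to the extent that it rejects states in this maximal safe set.

Hamilton--Jacobi reachability \cite{mitchell} computes the maximal safe set, but only in low dimension. Backup methods \cite{gurriet,kim} accept a state if a fixed evasive maneuver from it is safe, so they are only as good as that maneuver. Implicit invariant sets are available for discrete-time linear systems \cite{anevlavis}. Recent work on explicit CBFs treats second-order plants with linear constraints \cite{alyaseen} and the feasibility of high-order CBFs for linear plants \cite{mousavi}.

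The basic example of high relative degree is a chain of $n$ integrators with limits on every state and on the input. Doeser et al.\ \cite{doeser} gave analytical barriers for $n\le4$. Fisher and Annaswamy \cite{fa} reached every $n$ with a recursion of square roots, and showed how to tune it so that its constraints never conflict. They did not estimate how much of the maximal safe set remains. As we show in Section \ref{sec:comparison}, when all limits equal one their tuning admits no speed above $2^{6-n}$, although $\sin t$ is a safe trajectory for every $n$.

In this paper we prove that a loss growing with $n$ is not the price of a closed form. We measure conservatism by the factor by which an arbitrary safe trajectory must be slowed before the filter accepts it, and we bound this factor by an absolute constant. We know of no earlier closed-form construction with such a bound.

Our construction borrows from two places. The first is the theory of quasianalytic functions, which studies how far bounds on all derivatives let one predict a function from its initial values. Our prediction estimate follows an idea of Bang \cite{bang}. Smoothing by repeated averaging is classical there \cite[Sec.~1.3]{hormander}, and Carleson \cite{carleson} described admissible initial values by Hilbert space methods. What is new here is a finite linear system that predicts and smooths at once, with no loss in the position bound. The second source is interpolation in predictive control \cite{bacic}, where the state is split into parts that follow different control laws. We use such a splitting to turn the linear system into a CBF.

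The paper makes the following contributions:
\begin{enumerate}
\item for limits given in a common norm, an explicit linear backup that recovers the maximal safe set up to a slow-down of $55$, or of $9$ for log-convex limits;
\item for log-convex limits, a CBF filter built from finitely many analytical functions, whose conservatism is also independent of the order, the dimension and the limits;
\item extensions of the backup to asymmetric or state-dependent limits and to convex position constraints, at a stated additional cost; and
\item lower bounds showing that three natural alternatives have no order-independent guarantee.
\end{enumerate}
Unlike the filter of \cite{fa}, our filters have internal states. Section \ref{sec:prelim} fixes terminology and converts a linear backup into a filter. Section \ref{sec:problems} states a simplified and a full problem, which are solved in Sections \ref{sec:simple} and \ref{sec:full}. Section \ref{sec:extension} gives the extensions, Section \ref{sec:comparison} the comparisons, and Section \ref{sec:conclusions} some open questions. The proofs are collected in the appendices.

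\section{Preliminaries}\label{sec:prelim}

Fix any norm $\|\cdot\|$ on $\R^m$. The plant is
\begin{equation}\label{eq:plant}
\dot x_0=x_1,\quad \dot x_1=x_2,\quad\dots,\quad \dot x_{n-1}=u,\qquad x_j,u\in\R^m,
\end{equation}
written $\dot x=Ax+Bu$. We index from zero, so that $x_j$ is the $j$th derivative of the position. The limits are numbers $M_0,\dots,M_n\in(0,\infty]$, with $M_0$ and $M_n$ finite. Any inequality involving an infinite limit is void.

\subsection{Definitions}

\begin{definition}
A \emph{trajectory} is a function $f:[0,\infty)\to\R^m$ with $f^{(n-1)}$ locally absolutely continuous. Its state at time $t$ is $(f(t),\dots,f^{(n-1)}(t))$. It is \emph{safe} if $\|f^{(j)}\|\le M_j$ almost everywhere for $j=0,\dots,n$. The \emph{maximal safe set} $K$ is the set of initial states of safe trajectories.
\end{definition}

Replacing $f(t)$ by $f(t/\kappa)$ acts on states by
\[
D_\kappa x=(x_0,\ x_1/\kappa,\ \dots,\ x_{n-1}/\kappa^{n-1}).
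\]
Thus $D_\kappa K$ is the maximal safe set for the limits $M_j/\kappa^j$. It has the same range of positions as $K$.

\begin{definition}
A \emph{safety filter} consists of a set of accepted initial states and a causal rule that produces $u$ from the state and a nominal input $u_{nom}$. Adapting the term of \cite{fa}, we call it \emph{implementable} if, for every accepted state and every measurable $u_{nom}$, closed-loop solutions exist, extend to all $t\ge0$, and are safe.
\end{definition}

\begin{definition}
A safety filter is \emph{$(\theta,\kappa)$-transparent} if, for every safe trajectory $f$, it accepts the initial state of $t\mapsto\theta f(t/\kappa)$ and, from that state, passes the input of this trajectory unchanged. In particular it accepts all of $\theta D_\kappa K$.
\end{definition}

\begin{definition}
A \emph{linear backup} is a triple of matrices $(\cA,E,C)$, with $\cA$ Hurwitz, such that the \emph{plan} $y_x(t)=Ce^{\cA t}Ex$ has initial state $x$ for every $x$. A norm $g$ on the state space is a \emph{certificate} for it if
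\begin{equation}\label{eq:certificate}
\|y_x^{(j)}(t)\|\le M_j\,g(x)\qquad\text{for all }x,\ t\ge0,\ 0\le j\le n.
\end{equation}
\end{definition}

The smallest certificate and its unit ball are
\begin{equation}\label{eq:gstar}
g_*(x)=\max_{0\le j\le n}\ \sup_{t\ge0}\ \|y_x^{(j)}(t)\|/M_j,\qquad S=\{x:g_*(x)\le1\}.
\end{equation}
The set $S$ consists of the states whose plan is safe, so $S\subset K$.

\subsection{A Technical Lemma}

The unit ball of a certificate need not be control invariant. We repair this by adding internal states. Fix $\epsilon\in(0,1/5)$ and $\bar v\in(0,M_n]$, and choose $\nu,\Gamma>0$ such that
\begin{equation}\label{eq:nuGamma}
\|y_x^{(j)}(t)\|\le(1+\epsilon)e^{-\nu t}M_j\,g(x),\qquad
g(Ax+Bu)\le\Gamma\max\{g(x),\|u\|/\bar v\}
\end{equation}
for all $x,u,t,j$. Such a $\nu$ exists, since one can take a weighted geometric mean of \eqref{eq:certificate} and any exponentially decaying bound. Put $\alpha=2\Gamma/\epsilon$, $Jz=(Cz,\dots,C\cA^{n-1}z)$ and $Lz=C\cA^nz$.

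The internal states $z$ and $\beta$ start at zero and obey
\begin{equation}\label{eq:internal}
\dot z=\cA z+\rho Ea,\qquad \dot\beta=-\nu\beta+(1+\epsilon)\rho\,g(a),\qquad a:=x-Jz.
\end{equation}
Here $Jz$ is the part of the state that has been handed to the backup, $\beta$ bounds its size, and $\rho$ is the rate of handover. Since $JE=I$ and $J\cA=AJ+BL$, we have $\dot a=Aa+B(u-Lz)-\rho a$. The barrier function is
\[
h=1-\beta-(1+2\epsilon)g(a),
\]
and the filter is
\begin{subequations}\label{eq:filter}
\begin{gather}
(u,\rho)=\argmin\ \|u-u_{nom}(t)\|_2^2+\rho^2\qquad\text{s.t.}\\
(1+2\epsilon)\,g(\dot a+\alpha a)+\dot\beta\le\alpha(1-\beta),\label{eq:cbf}\\
\|u\|\le M_n,\qquad 0\le\rho\le\alpha.\label{eq:box}
\end{gather}
\end{subequations}
Both $\dot a$ and $\dot\beta$ are affine in $(u,\rho)$, so the program is convex. If $g$ is a maximum of $N$ linear functions, then \eqref{eq:cbf} consists of $N$ linear inequalities.

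\begin{lemma}\label{lem:filter}
For any linear backup with certificate $g$, the filter \eqref{eq:internal}--\eqref{eq:filter} with accepted set $\{(1+2\epsilon)g\le1\}$ is implementable, and $\dot h\ge-\alpha h$ almost everywhere along its solutions. If the response $x$ of the plant to $u_{nom}$ satisfies $\max\{g(x),\|u_{nom}\|/\bar v\}\le e^{-3\epsilon}$ at all times, then $u=u_{nom}$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:filter}.
\end{proof}

\begin{remark}\label{rem:switch}
The margin $\epsilon$ can be avoided by switching, as in the methods reviewed in \cite{kim}. Apply $u_{nom}$, saturated at $M_n$, for as long as the state stays in the closed set $S$. Then follow the plan from the exit state for a fixed dwell time, and thereafter until the state is in $S$ again. This rule is safe from $S$, and it is $(1,\kappa)$-transparent whenever $\kappa\ge1$ and $D_\kappa K\subset S$.
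\end{remark}

It remains to find a linear backup whose certified set is large.

\section{Problem Statements}\label{sec:problems}

We call the limits \emph{log-convex} if they are finite and $M_j^2\le M_{j-1}M_{j+1}$ for $0<j<n$. This says that the time $M_{j-1}/M_j$ in which the $j$th derivative can saturate the one below it does not increase with $j$.

\begin{problem}[Simplified]\label{plm:simple}
For log-convex limits, give in closed form a linear backup with $D_\kappa K\subset S$, where $\kappa$ does not depend on $n$, $m$, the norm or the limits.
\end{problem}

\begin{problem}[Full]\label{plm:full}
Do the same for arbitrary limits.
\end{problem}

For $m=1$ these are the box constraints of \cite{fa} with symmetric limits on the derivatives and the input. Symmetric boxes in $\R^m$ with different limits on each axis reduce to $m=1$.

\section{Solution to Problem \ref{plm:simple}}\label{sec:simple}

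Given rates $\lambda_1,\dots,\lambda_n>0$ and depths $d_1,\dots,d_n$, consider vectors $z_{kj}\in\R^m$, for $1\le k\le n$ and $0\le j<d_k$, governed by
\begin{subequations}\label{eq:array}
\begin{gather}
\dot z_{kj}=z_{k,j+1}-\lambda_kz_{kj}+\lambda_{k+1}z_{k+1,j},\label{eq:arrayode}\\
z_{nj}(0)=x_j,\qquad z_{kj}(0)=0\quad(k<n),\qquad y_x=\sum_{k=1}^nz_{k0}.
\end{gather}
\end{subequations}
Terms whose indices are out of range are zero. In this section $d_k=k$, so the array is a triangle with $n(n+1)/2$ entries.

\begin{theorem}\label{thm:simple}
Let the limits be log-convex, and take $d_k=k$ and $\lambda_k=\frac49M_k/M_{k-1}$. Then \eqref{eq:array} is a linear backup, and the set $S$ in \eqref{eq:gstar} satisfies
\[
D_9K\subset S\subset K.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:simple}.
\end{proof}

\begin{corollary}\label{cor:simple}
For log-convex limits, the filter \eqref{eq:internal}--\eqref{eq:filter} with this backup, $g=g_*$ and $\bar v=M_n$ is implementable and $(1-3\epsilon,9)$-transparent.
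\end{corollary}
\begin{proof}
Every state of a safe trajectory lies in $K$, and $1-3\epsilon\le e^{-3\epsilon}$. Now combine Theorem \ref{thm:simple} with Lemma \ref{lem:filter}.
\end{proof}

The certificate $g_*$ contains a supremum over time. At the cost of a larger constant it can be replaced by a finite formula. Put
\begin{equation}\label{eq:finiteparams}
\kappa=1+12/\epsilon,\qquad w_j=M_j/\kappa^j,\qquad \tau_k=\epsilon\,w_{k-1}/w_k,\qquad \lambda_k=6/\tau_k,
\end{equation}
and define linear functions $\xi_{kj}$ of the state, and a norm $g$, by
\begin{subequations}\label{eq:finite}
\begin{gather}
\xi_{nj}=x_j,\qquad \xi_{k-1,j}=\sum_{r=0}^{k-1-j}\frac{\tau_k^r}{r!}\,\xi_{k,j+r}\quad(0\le j<k-1),\label{eq:xi}\\
g(x)=e^{\epsilon}\max_{0\le j<k\le n}\|\xi_{kj}\|/w_j.\label{eq:g}
\end{gather}
\end{subequations}

\begin{theorem}\label{thm:finite}
Let the limits be log-convex and let $\epsilon\in(0,1/5)$. With $d_k=k$ and the parameters \eqref{eq:finiteparams}, the norm \eqref{eq:g} is a certificate for \eqref{eq:array}, and \eqref{eq:nuGamma} holds with
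\[
\bar v=w_n,\qquad \nu=\epsilon\lambda_1/(4n),\qquad \Gamma=e^{n\epsilon}w_n/w_{n-1}.
\]
The resulting filter \eqref{eq:internal}--\eqref{eq:filter} is implementable and $(1-5\epsilon,\,1+12/\epsilon)$-transparent. For $m=1$ it is a quadratic program in two variables with $n(n+1)$ barrier constraints.
\end{theorem}
\begin{proof}
See Appendix \ref{app:finite}.
\end{proof}

\subsection{Intuition: Why Forget Derivatives at Random?}

Suppose that a safe trajectory $f$ starts at $x$, but that we know only $x$. A Taylor polynomial with $k$ terms follows $f$ for a time of order $M_{k-1}/M_k$. After that time its highest derivative is unreliable, but the lower ones are still accurate. We may therefore forget the highest derivative and coast on with $k-1$ terms. This is the recursion \eqref{eq:xi}. It predicts $f$ well, but the plant cannot follow it, because a derivative jumps each time one is forgotten.

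Now let the time spent with $k$ terms be exponentially distributed with rate $\lambda_k$, and average. The mean of the $j$th derivative, restricted to the event that $k$ terms remain, is $z_{kj}$. The mean position is the plan, and it is smooth. For $n=2$ and $\lambda_1=\lambda_2=\lambda$, it is
\[
y_x(t)=e^{-\lambda t}\bigl[(1+\lambda t)x_0+(t+\lambda t^2/2)x_1\bigr].
\]

Let $F(t)$ be the probability that even the position has been forgotten by time $t$. Then the plan is an estimate of $(1-F)f$, which keeps a distance $FM_0$ from the wall. If each rate is four times the corresponding ratio of the limits obeyed by $f$, the error of this estimate is at most $FM_0$. This is why no position is lost. Each differentiation of the plan brings in the three terms of \eqref{eq:arrayode}, of relative sizes $1$, $4$ and $4$. Their sum is the constant $9$.

\section{Solution to Problem \ref{plm:full}}\label{sec:full}

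In general some limits are loose or absent, and they say nothing about how long a prediction lasts. The remedy is to forget derivatives in groups.

\subsection{Parameter Selection}

Let $\log\check M_j$ be the largest convex minorant of $\log M_j$ on $\{0,\dots,n\}$. Call $j$ \emph{tight} if $\check M_j=M_j$. The indices $0$ and $n$ are tight, and $\check M$ is geometric between consecutive tight indices. Set
\begin{equation}\label{eq:fullparams}
d_k=\min\{j\ge k:\ j\text{ is tight}\},\qquad \lambda_k=\frac4{55}\,\frac{\check M_k}{\check M_{k-1}}.
\end{equation}
The array \eqref{eq:array} then has at most $n^2$ entries.

\subsection{Main Result}

\begin{theorem}\label{thm:full}
Let $n,m\ge1$, let the norm be arbitrary, and let $M_0,\dots,M_n\in(0,\infty]$ with $M_0,M_n<\infty$. With the parameters \eqref{eq:fullparams}, the array \eqref{eq:array} is a linear backup, and the set $S$ in \eqref{eq:gstar} satisfies
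\[
D_{55}K\subset S\subset K.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:full}.
\end{proof}

\begin{corollary}
The filter \eqref{eq:internal}--\eqref{eq:filter} with this backup, $g=g_*$ and $\bar v=M_n$ is implementable and $(1-3\epsilon,55)$-transparent.
\end{corollary}
\begin{proof}
Argue as for Corollary \ref{cor:simple}.
\end{proof}

\begin{remark}
A safe trajectory that starts at rest extends by a constant to $t<0$. By Kolmogorov's inequality \eqref{eq:LK}, it obeys the log-convex limits $\check M_j$ once it is slowed by $\pi/2$. So for arbitrary limits, the finite filter of Theorem \ref{thm:finite} built from $\check M$ is safe, and it passes all such trajectories at an extra slow-down of $\pi/2$.
\end{remark}

\section{Extension to General Constraints}\label{sec:extension}

\subsection{Extended Problem Statement}

\begin{problem}[Extended]\label{plm:extended}
Obtain an order-independent guarantee when safety means
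\[
x_0\in P,\qquad (x_1,\dots,x_{n-1},u)\in\cC(x_0),
\]
where $P\subset\R^m$ is closed and convex.
\end{problem}

We write $K(P)$ for the maximal safe set of this problem, and $\Ball$ for the closed unit ball. The sets $\cC(x_0)$ need not be convex or symmetric. They can describe the state-dependent input limits left by dynamic inversion, a direction proposed in \cite{fa}.

\subsection{Results for Problem \ref{plm:extended}}

For a given plan, let $S(P)$ be the closed set of states whose plan stays in $P$ and obeys the limits $M_1,\dots,M_n$. The switching filter of Remark \ref{rem:switch} applies to $S(P)$ in both of the following cases.

\begin{theorem}\label{thm:extension}
\begin{enumerate}
\item[(a)] Suppose that, for some $\sigma_0,\sigma\ge1$ and all $x_0\in P$,
\[
\sigma_0^{-1}M_0\Ball\subset P\subset M_0\Ball,\qquad
\prod_{j=1}^nM_j\Ball\subset\cC(x_0)\subset\prod_{j=1}^n\sigma^jM_j\Ball.
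\]
Then the plan of Theorem \ref{thm:full} gives $D_{55\sigma_0\sigma}K(P)\subset S(P)\subset K(P)$.
\item[(b)] Let $n\ge2$ and $\cC(x_0)=\prod_{j=1}^nM_j\Ball$, with $M_1,\dots,M_n$ log-convex. Let $P$ be any closed convex set. For a clearance $c>0$, put $P_c=\{v:v+c\Ball\subset P\}$, $\chi=\max\{1,M_1^2/(cM_2)\}$ and $M_0=\chi c$. Then, with the array of Theorem \ref{thm:simple}, the plan $\tilde y_x(t)=y_x(t)+\lambda_1\int_0^tz_{10}$ gives $D_{9\chi}K(P_c)\subset S(P)\subset K(P)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:extension}.
\end{proof}

Part (a) covers the asymmetric boxes of \cite{fa}, after centering the position interval. There $\sigma_0=1$, and a ratio $R_j\ge1$ between the magnitudes of the two limits on the $j$th derivative costs $\sigma=\max_jR_j^{1/j}$. Part (b) does not depend on the shape of $P$, which may be unbounded.

\section{Comparison: Other Closed Forms}\label{sec:comparison}

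An order-independent constant does not come from tuning the familiar constructions in the familiar ways.

\begin{proposition}\label{prop:comparison}
Let $m=1$ and $n\ge3$.
\begin{enumerate}
\item[(a)] \emph{Square roots.} Let all $M_j=1$. Under the tuning inequalities \cite[(24a)--(24g)]{fa}, every state in the safe set of \cite[Theorem 2]{fa} has speed at most $2^{6-n}$. That set contains $\theta D_\kappa K$ only if $\kappa\ge\theta\,2^{n-6}$.
\item[(b)] \emph{Linear gains \cite{nguyen}.} Let $M_0=M_n=1$, with no other limits. For $\gamma_1,\dots,\gamma_{n-1}>0$, let $S_\gamma$ be defined by
\[
\Bigl|\prod_{i=1}^k\Bigl(1+\frac1{\gamma_i}\frac{d}{dt}\Bigr)x_0\Bigr|\le1,\qquad k=0,\dots,n-1.
\]
If $\frac12D_\kappa K\subset S_\gamma\subset K$, then $\kappa\ge\frac13\sqrt{n-1}$.
\item[(c)] \emph{Pairwise stopping tests.} Let $M_j=j!$. Let $K_2\supset K$ be defined by
\[
\Bigl|\sum_{r=0}^{k-j-1}x_{j+r}\frac{t^r}{r!}\Bigr|\le M_j+M_k\frac{t^{k-j}}{(k-j)!},\qquad t\ge0,\quad 0\le j<k\le n.
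\]
If $D_\kappa K_2\subset K$, then $\kappa\ge\frac14\sum_{k=2}^n1/k$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app:comparison}.
\end{proof}

These bounds concern growth in $n$. Our constants are not optimized, and at low order the earlier filters may accept states that ours reject.

\section{Conclusions and Future Work}\label{sec:conclusions}

For integrator chains with limits in a common norm, one explicit linear system recovers the maximal safe set up to an absolute change of time scale. Its rates are read directly from the limits. For log-convex limits it yields a CBF filter with finitely many analytical constraints and a guarantee of the same kind.

We do not know whether a memoryless closed-form CBF can match this guarantee. It is also open whether a nonlinear backup can remove the factors $\sigma_0$ and $\sigma$ from Theorem \ref{thm:extension}(a), and what the best constant for linear backups is.

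\appendix

\section{Proof of Lemma \ref{lem:filter}}\label{app:filter}

Let $\Omega$ be the closed set of $(x,z,\beta)$ with $h\ge0$, $\beta\ge0$ and $\|Lz\|\le M_n\beta$. It contains the initial condition.

\subsubsection*{Step 1: Feasibility}

On $\Omega$ we have $\beta\le1$, so $(u,\rho)=(Lz,\alpha)$ satisfies \eqref{eq:box}. For this choice $\dot a+\alpha a=Aa$. By \eqref{eq:nuGamma} and $\epsilon\alpha=2\Gamma$, the right side of \eqref{eq:cbf} exceeds the left by at least
\[
\alpha h+\nu\beta+(1-2\epsilon)\Gamma g(a).
\]
This is positive, because $h$, $\beta$ and $g(a)$ are nonnegative and cannot all vanish.

Hence \eqref{eq:cbf} is strictly feasible within the compact convex set \eqref{eq:box}, on an open neighborhood of $\Omega$. There the feasible set varies continuously with the state, and the unique minimizer is continuous in the state and in $u_{nom}$. Carath\'eodory's theorem gives local solutions.

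\subsubsection*{Step 2: Safety}

Write $a+s\dot a=(1-s\alpha)a+s(\dot a+\alpha a)$ for small $s>0$. The triangle inequality gives
\[
\tfrac{d}{dt}g(a)\le g(\dot a+\alpha a)-\alpha g(a)
\]
almost everywhere. With \eqref{eq:cbf} this yields $\dot h\ge-\alpha h$, so $h\ge0$. Variation of constants in \eqref{eq:internal}, with \eqref{eq:nuGamma} and $\rho\ge0$, gives $\beta\ge0$ and
\[
\|C\cA^jz(t)\|\le M_j\int_0^t(1+\epsilon)e^{-\nu(t-s)}\rho(s)g(a(s))\,ds=M_j\beta(t),\qquad 0\le j\le n.
\]
So solutions stay in $\Omega$. They are bounded, because $a$, $\beta$ and $\rho$ are bounded and $\cA$ is Hurwitz, and therefore they extend to all time. Finally, \eqref{eq:certificate} at $t=0$ gives $\|a_j\|\le M_jg(a)$. Thus $\|x_j\|\le M_j(\beta+g(a))\le M_j$.

\subsubsection*{Step 3: Transparency}

At $z=0$, $\beta=0$ and a nominal state, the choice $(u_{nom},0)$ makes the left side of \eqref{eq:cbf} at most
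\[
\alpha(1+2\epsilon)(1+\epsilon/2)e^{-3\epsilon}<\alpha.
\]
The margin is uniform over $\|u_{nom}\|\le e^{-3\epsilon}\bar v$. So $(u_{nom},0)$ is feasible, and hence optimal, in a neighborhood of such points. No solution can therefore leave the nominal one. \hfill$\Box$

\section{Estimates for the Array}\label{app:array}

Throughout this appendix, $w_0,\dots,w_n$ are positive weights whose ratios $\mu_k=w_k/w_{k-1}$ are nondecreasing, and $\lambda_k=\Lambda\mu_k$ with $\Lambda\ge4$. The depths are nondecreasing and satisfy $k\le d_k\le n$ and $\mu_{d_k}=\mu_k$. Consequently
\begin{equation}\label{eq:rates}
\mu_{j+1}\le\mu_k\qquad\text{whenever }j<d_k.
\end{equation}
We write $y=y_x$. Let $s_j=\sum_kz_{kj}$ be the sum of column $j$, so that $s_0=y$ and $s_n=0$. For $j<n$, let $b_j=\min\{k:d_k>j\}$, and note that $b_j\le j+1$.

\begin{lemma}\label{lem:jets}
The array \eqref{eq:array} is a linear backup, and for $0\le i\le n$,
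\begin{equation}\label{eq:derivative}
y^{(i)}=s_i-\sum_{j<i}\lambda_{b_j}z_{b_jj}^{(i-1-j)}.
\end{equation}
\end{lemma}
\begin{proof}
Summing \eqref{eq:arrayode} over $k\ge b_j$ gives $\dot s_j=s_{j+1}-\lambda_{b_j}z_{b_jj}$, and \eqref{eq:derivative} follows by induction. Induction on $r$ shows that $z_{kj}^{(r)}(0)=0$ when $k+r<n$. Since $b_j+i-1-j\le i$, we get $y^{(i)}(0)=s_i(0)=x_i$ for $i<n$. The system matrix is triangular with diagonal entries $-\lambda_k$, so it is Hurwitz.
\end{proof}

Let $p_1,\dots,p_n\ge0$ solve $\dot p_k=-\lambda_kp_k+\lambda_{k+1}p_{k+1}$, with $p_n(0)=1$ and $p_k(0)=0$ for $k<n$. The last term is absent for $k=n$. Put $F_k=1-\sum_{i\ge k}p_i$, so that $F_{n+1}=1$, and put $\phi_k(t)=e^{-\lambda_kt}$. For $k\le n$ we have $F_k(0)=0$ and $\dot F_k=\lambda_kp_k=\lambda_k(F_{k+1}-F_k)$. Therefore $F_k(t)\in[0,1]$ is nondecreasing in both $k$ and $t$, and
\begin{equation}\label{eq:F}
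\int_0^tp_k=F_k(t)/\lambda_k=(\phi_k*F_{k+1})(t),
\end{equation}
where $*$ is convolution on $[0,\infty)$. The next lemma is the central estimate.

\begin{lemma}\label{lem:track}
Let $f$ be a trajectory with initial state $x$ and $\|f^{(d_k)}\|\le w_{d_k}$ for $k=1,\dots,n$. Put $\delta_{kj}=p_kf^{(j)}-z_{kj}$. Then for $j<d_k$ and $t\ge0$,
\begin{equation}\label{eq:track}
\|\delta_{kj}(t)\|+\lambda_k\int_0^t\|\delta_{kj}\|\le2^{j-k}w_jF_{j+1}(t).
\end{equation}
If moreover $b_j=j+1$ and $\|f^{(j)}\|\le w_j$, then
\begin{equation}\label{eq:column}
\sum_k\|z_{kj}(t)\|\le w_j.
\end{equation}
\end{lemma}
\begin{proof}
Define $\delta_{kj}$ also for $j=d_k$, where $z_{kj}=0$, and let $I_{kj}(t)=\int_0^t\|\delta_{kj}\|$. For $j<d_k$ the product rule gives
\[
\dot\delta_{kj}+\lambda_k\delta_{kj}=\lambda_{k+1}\delta_{k+1,j}+\delta_{k,j+1},\qquad \delta_{kj}(0)=0.
\]
So $\|\delta_{kj}\|$ is at most the convolution of $\phi_k$ with the norm of the right side. Since $\phi_k(t)+\lambda_k\int_0^t\phi_k=1$, it follows that
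\begin{equation}\label{eq:balance}
\|\delta_{kj}\|+\lambda_kI_{kj}\le\lambda_{k+1}I_{k+1,j}+I_{k,j+1}.
\end{equation}

We prove \eqref{eq:track} for $j<d_k$ together with
\begin{equation}\label{eq:I}
I_{kj}\le2^{j-k}w_j\,\phi_k*F_{j+1}\qquad(j\le d_k).
\end{equation}
The induction is downward in $k$ and, for fixed $k$, downward in $j$. For $j=d_k\ge k$, \eqref{eq:F} gives $I_{kj}\le w_j\,\phi_k*F_{k+1}$, which implies \eqref{eq:I}.

Now let $j<d_k$. As $F_{j+1}$ is nondecreasing, $\lambda_{k+1}\phi_{k+1}*F_{j+1}\le F_{j+1}$. Hence
\[
\lambda_{k+1}I_{k+1,j}\le\tfrac12\,2^{j-k}w_jF_{j+1},
\]
and this term is absent if $k=n$. By \eqref{eq:rates} we have $\phi_k\le\phi_{j+1}$, so \eqref{eq:F} gives
\[
I_{k,j+1}\le2^{j+1-k}w_{j+1}\,\phi_{j+1}*F_{j+2}=2^{j+1-k}\frac{w_{j+1}}{\lambda_{j+1}}F_{j+1}=\frac2\Lambda\,2^{j-k}w_jF_{j+1}.
\]
Since $\frac12+\frac2\Lambda\le1$, \eqref{eq:balance} gives \eqref{eq:track}. Read as a differential inequality for $I_{kj}$, \eqref{eq:track} gives \eqref{eq:I}. This closes the induction.

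If $b_j=j+1$, column $j$ consists of the entries with $k>j$. Then
\[
\sum_{k>j}\|z_{kj}\|\le(1-F_{j+1})\|f^{(j)}\|+F_{j+1}w_j\sum_{k>j}2^{j-k}\le w_j.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $1\le i\le n$ and $\omega\ge1$. Suppose that at some time $\|z_{kj}\|\le Q\omega^jw_j$ for all $k\le i$ and $j<d_k$. Then at that time
\[
\|y^{(i)}-s_i\|\le\tfrac Q2\bigl((\omega+2\Lambda)^i-\omega^i\bigr)w_i.
\]
\end{lemma}
\begin{proof}
We claim that for $k+r\le i$,
\begin{equation}\label{eq:entry}
\|z_{kj}^{(r)}\|\le Q\omega^jw_j(\omega+2\Lambda)^r\mu_{k+1}\cdots\mu_{k+r}.
\end{equation}
The case $r=0$ is the hypothesis. To pass from $r$ to $r+1$, differentiate \eqref{eq:arrayode} $r$ times. Its three terms are bounded by the right side of \eqref{eq:entry} times $\omega\mu_{j+1}$, $\Lambda\mu_k$ and $\Lambda\mu_{k+r+1}$ respectively. By \eqref{eq:rates} these factors sum to at most $(\omega+2\Lambda)\mu_{k+r+1}$, which proves the claim. Note that the bound for column $j$ uses only columns $j$ and higher.

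Since $b_j\le j+1$, we have $w_j\mu_{b_j}\cdots\mu_{b_j+i-1-j}\le w_i$. So the $j$th term of the sum in \eqref{eq:derivative} has norm at most $Q\Lambda\omega^j(\omega+2\Lambda)^{i-1-j}w_i$. Summing over $j<i$ gives the result.
\end{proof}

\section{Proof of Theorem \ref{thm:simple}}\label{app:simple}

Apply Appendix \ref{app:array} with $w_j=M_j/9^j$, $\Lambda=4$ and $d_k=k$, so that $b_j=j+1$. By Lemma \ref{lem:jets} the array is a linear backup.

A state $x\in D_9K$ is the initial state of a trajectory with $\|f^{(j)}\|\le w_j$ for all $j$. Thus \eqref{eq:column} holds for every column, and in particular $\|y\|\le M_0$. Lemma \ref{lem:smooth} with $Q=\omega=1$ gives
\[
\|y^{(i)}\|\le w_i+\tfrac12(9^i-1)w_i\le M_i,\qquad 1\le i\le n.
\]
Hence $x\in S$. \hfill$\Box$

\section{Proof of Theorem \ref{thm:finite}}\label{app:finite}

Appendix \ref{app:array} applies with $d_k=k$ and $\Lambda=6/\epsilon$, so that $\kappa=1+2\Lambda$. Put $t_k=\sum_{i>k}\tau_i$ for $0\le k\le n$. By log-convexity,
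\begin{equation}\label{eq:step}
\tau_k^rw_{j+r}\le\epsilon^rw_j\qquad\text{whenever }j+r\le k.
\end{equation}

\subsubsection*{Step 1: Safe States Pass the Test}

This step is valid for any log-convex weights and any $\epsilon\le1/3$. Let $f$ have initial state $x$ and satisfy $\|f^{(j)}\|\le w_j$ for all $j$. We claim that
\[
\|\xi_{kj}-f^{(j)}(t_k)\|\le\epsilon^{k-j}w_j\qquad(j<k).
\]
For $k=n$ the left side is zero. Assume the claim for $k$, and expand $f^{(j)}(t_{k-1})$ about $t_k$ with a remainder involving $f^{(k)}$. By \eqref{eq:xi} and \eqref{eq:step},
\[
\|\xi_{k-1,j}-f^{(j)}(t_{k-1})\|\le\sum_{r=0}^{k-j}\frac{\tau_k^r}{r!}\epsilon^{k-j-r}w_{j+r}\le e\,\epsilon^{k-j}w_j\le\epsilon^{k-1-j}w_j.
\]
This proves the claim, and hence
\begin{equation}\label{eq:pass}
\|\xi_{kj}\|\le(1+\epsilon)w_j,\qquad g(x)\le e^{2\epsilon}.
\end{equation}

\subsubsection*{Step 2: The Test is a Certificate}

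By homogeneity it suffices to show that $g(x)\le1$ makes the plan safe. Define
\[
q_j(t)=\sum_{r=0}^{k-1-j}\frac{(t-t_k)^r}{r!}\,\xi_{k,j+r}\qquad\text{for }t\in[t_k,t_{k-1}),\ 1\le k\le n,
\]
where empty sums are zero, and let $q_j=0$ for $t\ge t_0$. Then $q_j(0)=x_j$ for $j<n$, and $\|q_j\|\le w_j$ by \eqref{eq:step}. Each $q_j$ with $j<n$ is absolutely continuous with $\dot q_j=q_{j+1}$, apart from one jump to zero at time $t_j$.

We repeat the proof of Lemma \ref{lem:track} with $q_j$ in place of $f^{(j)}$. The only change is that $\delta_{kj}$, for $j<k$, jumps at $t_j$. This adds at most $w_jp_k(t_j)$ to the right side of \eqref{eq:balance} for $t\ge t_j$.

To bound this term, note from \eqref{eq:F} that $F_k$ is the distribution function of $X_k+\dots+X_n$, where the $X_i$ are independent exponential variables with rates $\lambda_i$. For $i\ge k$,
\[
\mathbb E\,e^{\lambda_kX_i/2}=\bigl(1-\lambda_k/(2\lambda_i)\bigr)^{-1}\le2^{\lambda_k/\lambda_i}.
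\]
Put $H=\sum_{i>j}\lambda_k/\lambda_i$. Then $H\ge k-j$ and $\lambda_kt_j/2=3H$, so Markov's inequality gives
\[
p_k(t_j)\le1-F_k(t_j)\le(2e^{-3})^H\le10^{j-k}\qquad(k>j).
\]
In particular $F_{j+1}(t)\ge9/10$ for $t\ge t_j$. The added term is therefore at most $\frac14\,2^{j-k}w_jF_{j+1}(t)$. Since $\frac12+\frac2\Lambda+\frac14\le1$, the induction still closes, and \eqref{eq:column} holds for every column. Lemma \ref{lem:smooth} with $Q=\omega=1$ now gives $\|y^{(i)}\|\le\kappa^iw_i=M_i$ for all $i$.

\subsubsection*{Step 3: The Constants and Transparency}

For arbitrary $x$, let $R_k=\max_j\|z_{kj}\|/w_j$. By \eqref{eq:arrayode} and \eqref{eq:rates}, its upper right derivative is at most $-\frac34\lambda_kR_k+\lambda_{k+1}R_{k+1}$. So $W=\sum_k4^kR_k$ decays at rate at least $\lambda_1/2$, and $W(0)\le4^ng(x)$. Lemma \ref{lem:smooth} with $Q=W(t)$ and $\omega=1$ gives $\|y^{(i)}(t)\|\le M_iW(t)$. Combining this with Step 2,
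\[
\|y^{(i)}(t)\|\le M_ig(x)\bigl(4^ne^{-\lambda_1t/2}\bigr)^{\epsilon/(2n)}\le(1+\epsilon)e^{-\nu t}M_ig(x).
\]

Next let $N(x)=\max_j\|x_j\|/w_j$. By \eqref{eq:xi} and \eqref{eq:step}, $N\le g\le e^{n\epsilon}N$. Also $N(Ax+Bu)\le\mu_n\max\{N(x),\|u\|/w_n\}$. This proves \eqref{eq:nuGamma}.

If $f$ is safe, then \eqref{eq:pass} shows that $(1-5\epsilon)f(t/\kappa)$ satisfies
\[
\max\{g(x),\|u\|/w_n\}\le(1-5\epsilon)e^{2\epsilon}\le e^{-3\epsilon}
\]
at all times. Lemma \ref{lem:filter} gives implementability and transparency. For $m=1$, $g$ is the maximum of the $n(n+1)$ linear functions $\pm e^\epsilon\xi_{kj}/w_j$. \hfill$\Box$

\section{Proof of Theorem \ref{thm:full}}\label{app:full}

We use two classical inequalities. For $0<r<N$, a bounded function $\psi$ with $\psi^{(N-1)}$ Lipschitz satisfies
\begin{equation}\label{eq:LK}
\sup\|\psi^{(r)}\|\le c_{N,r}\,(\sup\|\psi\|)^{1-r/N}(\operatorname{ess\,sup}\|\psi^{(N)}\|)^{r/N}.
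\end{equation}
On $\R$ one may take $c_{N,r}=\pi/2$ \cite{kolmogorov}. On $[0,\infty)$ one may take $c_{N,r}=T_N^{(r)}(1)/(2^{N-1}N!)^{r/N}$, where $T_N$ is the Chebyshev polynomial \cite{matorin}. Both pass from scalar to vector functions by composing with linear functionals. We have
\[
T_N^{(r)}(1)=\prod_{l<r}\frac{N^2-l^2}{2l+1}\le\frac{N^{2r}}{r!},\qquad 2^{N-1}N!\ge(2N/e)^N,\qquad e^{e/8}<\sqrt2.
\]
So the half-line constant satisfies
\begin{equation}\label{eq:half}
c_{N,r}\le4^r\frac{(eN/8)^r}{r!}\le4^r(2^{N/2}-1).
\end{equation}

Apply Appendix \ref{app:array} with $w_j=\check M_j/55^j$, $\Lambda=4$ and the depths \eqref{eq:fullparams}. The condition $\mu_{d_k}=\mu_k$ holds because $w$ is geometric between consecutive tight indices. Let $x\in D_{55}K$ be the initial state of a trajectory $f$ with $\|f^{(j)}\|\le M_j/55^j$ for all $j$.

\subsubsection*{Step 1: Tight Orders}

Every $d_k$ is tight, so Lemma \ref{lem:track} applies. For tight $j<n$ we have $b_j=j+1$, so \eqref{eq:column} holds. In particular $\|y\|\le M_0$ and $\|y-f\|\le2w_0$.

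Fix a tight $i\ge1$. An entry $z_{kj}$ with $k\le i$ has $j<d_k\le i$. If $j$ is tight, then $\|z_{kj}\|\le w_j$. Otherwise $j$ lies between consecutive tight indices $v<v'\le i$. Applying \eqref{eq:LK} and \eqref{eq:half} to $f^{(v)}$, with $N=v'-v$, gives $\|f^{(j)}\|\le4^j(2^{i/2}-1)w_j$. Then by \eqref{eq:track},
\[
\|z_{kj}\|\le\|f^{(j)}\|+2^{j-k}w_j\le2^{i/2}4^jw_j.
\]
So Lemma \ref{lem:smooth} applies with $Q=2^{i/2}$ and $\omega=4$. Since $\|s_i\|\le w_i$ and $\|f^{(i)}\|\le w_i$,
\[
\|y^{(i)}-f^{(i)}\|\le2w_i+\tfrac12\,2^{i/2}(12^i-4^i)w_i\le17^iw_i.
\]

\subsubsection*{Step 2: All Orders}

The function $y-f$ and its first $n-1$ derivatives vanish at $t=0$. We may therefore extend it by zero to $\R$. By Step 1 it satisfies $\|(y-f)^{(i)}\|\le2\cdot17^iw_i$ for every tight $i$. Inequality \eqref{eq:LK} on $\R$, used between consecutive tight indices, gives $\|(y-f)^{(j)}\|\le\pi\,17^jw_j$ for every $j$. As $\check M_j\le M_j$,
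\[
\|y^{(j)}\|\le(1+\pi\,17^j)\,55^{-j}M_j\le M_j,\qquad 1\le j\le n.
\]
Hence $x\in S$. \hfill$\Box$

\section{Proof of Theorem \ref{thm:extension}}\label{app:extension}

In both parts, the plan from a state of $S(P)$ satisfies the constraints, so $S(P)\subset K(P)$. Note also that \eqref{eq:track} requires no bound on $f$ itself.

\subsubsection*{Part (a)}

A state of $D_{55\sigma_0\sigma}K(P)$ starts a trajectory $f$ in $P$ with $\|f^{(j)}\|\le\sigma_0^{-1}M_j/55^j$ for $j\ge1$. Since $P\subset M_0\Ball$, Theorem \ref{thm:full} shows that the plan obeys $M_1,\dots,M_n$. Applying \eqref{eq:track} to $\sigma_0f$ and summing over $k$ gives
\[
\|y-(1-F_1)f\|\le F_1M_0/\sigma_0.
\]
Therefore $y(t)\in(1-F_1(t))P+F_1(t)P=P$.

\subsubsection*{Part (b)}

The choice of $M_0$ makes $M_0,\dots,M_n$ log-convex. Put $w_j=M_j/9^j$. A state of $D_{9\chi}K(P_c)$ starts a trajectory $f$ in $P_c$ with $\|f^{(j)}\|\le w_j/\chi$ for $j\ge1$.

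Since $\dot{\tilde y}=s_1$, the derivatives of $\tilde y$ of order $i\ge1$ are given by \eqref{eq:derivative} without the term $j=0$. Thus $\tilde y$ has initial state $x$. These derivatives involve only the columns $j\ge1$, for which \eqref{eq:column} holds. The proof of Lemma \ref{lem:smooth} then gives $\|\tilde y^{(i)}\|\le9^iw_i=M_i$. For the position,
\[
\tilde y(t)=\Bigl[(1-F_1(t))f(t)+\int_0^tf\,dF_1\Bigr]-\Bigl[\sum_k\delta_{k0}(t)+\lambda_1\int_0^t\delta_{10}\Bigr].
\]
The first bracket is an average of values of $f$, so it lies in the closed convex set $P_c$. By \eqref{eq:track} applied to $\chi f$, the second has norm at most $M_0/\chi=c$. Hence $\tilde y(t)\in P$. \hfill$\Box$

\section{Proof of Proposition \ref{prop:comparison}}\label{app:comparison}

\subsubsection*{Part (a)}

In this part $\gamma_i,\alpha_i>0$ are the parameters of \cite{fa}. For unit limits, their inequalities imply
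\[
\gamma_2\ge2^{-1/4}(1+\alpha_2)\gamma_1^{3/2},\qquad
\gamma_i\ge\frac{(1+\alpha_i)\gamma_{i-1}^2}{\gamma_{i-2}\sqrt{\alpha_{i-1}}}\quad(i\ge3),\qquad
\gamma_{n-1}\le\sqrt2.
\]
Put $\zeta_i=\gamma_i/((1+\alpha_i)\gamma_{i-1})$. Then $\zeta_2\ge2^{-1/4}\sqrt{\gamma_1}$, and $\zeta_i\ge2\zeta_{i-1}$ because $1+\alpha_{i-1}\ge2\sqrt{\alpha_{i-1}}$. Hence
\[
\sqrt2\ge\gamma_{n-1}\ge\gamma_1\prod_{i=2}^{n-1}\zeta_i\ge\gamma_1^{n/2}\,2^{(n-2)(n-3)/2-(n-2)/4},
\]
which gives $\gamma_1\le2^{11/2-n}$. The second-level barriers of \cite{fa} for the two walls bound the speed by $\gamma_1\sqrt2\le2^{6-n}$. Since $\sin t$ is safe, $\theta D_\kappa K$ contains a state of speed $\theta/\kappa$.

\subsubsection*{Part (b)}

Let $\Pi=\prod_i\gamma_i$. The state $(1,0,\dots,0,-2\Pi)$ lies in $S_\gamma\subset K$. By Taylor's formula,
\[
-1\le1-2\Pi\frac{t^{n-1}}{(n-1)!}+\frac{t^n}{n!}\qquad\text{for all }t\ge0.
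\]
Taking $t=(n!)^{1/n}\le n$ gives $\Pi\le3/2$. All states of $\frac12\sin(t/\kappa)$ lie in $S_\gamma$, so $\prod_i(1+\kappa^{-2}\gamma_i^{-2})\le4$. By the inequality of arithmetic and geometric means,
\[
3\kappa^2\ge\sum_i\gamma_i^{-2}\ge(n-1)\Pi^{-2/(n-1)}\ge\tfrac49(n-1),
\]
which implies the claim.

\subsubsection*{Part (c)}

The state $(0,1,0,\dots,0)$ lies in $K_2$, because $t\le1+t^k$. Suppose that $(0,1/\kappa,0,\dots,0)\in K$. Apply \eqref{eq:pass} with $w_j=j!$ and $\epsilon=1/3$, so that $\tau_k=1/(3k)$. It gives
\[
\xi_{10}=\frac1\kappa\sum_{k=2}^n\frac1{3k}\le\frac43,
\]
which is the stated bound. \hfill$\Box$

\end{document}
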